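# The Matrix–Vector Complexity of Cutoff Frequency Estimation Using Graph Spectral Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph spectral proxies measure the quality of a sampling set through a cutoff frequency estimate of order $k$, which can be computed from products with the Laplacian alone. We determine how many such products are needed. We consider combinatorial Laplacians of weighted undirected graphs on $N$ nodes whose eigenvalues are bounded by a constant and satisfy $\lambda_{r+1}\ge (r/N)^{2/d}$, as on a $d$-dimensional grid. Algorithms may be adaptive and randomized, arithmetic is exact, and only products are counted. For fixed $k\ge1$ and $d>0$, the worst-case cost of approximating the estimate within any fixed factor is $N^{\gamma}$ up to logarithmic factors, where

$$\gamma=\min\Big\{\frac{4k-4+d}{4k-4+4d},\ \frac{4k-2}{4k-2+3d}\Big\}.$$

Variational reconstruction of order $k$ has the same exponent. The lower bound is unconditional. The upper bound uses a result of separate interest: a Laplacian with polynomially bounded condition number can be learned to relative spectral error $\epsilon$ from $\tilde O(\epsilon^{-2})$ products.

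## I. Introduction

Measurements on a network are often available at only some of its nodes, and the remaining values must be inferred from smoothness. How well this works depends on which nodes are observed. Criteria based on Laplacian eigenvectors are expensive on large graphs, so it is useful to have criteria that treat the Laplacian $L$ only as an operator to be applied.

Anis, Gadde and Ortega [1] introduced such a criterion. Their *spectral proxy* $(\|L^kf\|/\|f\|)^{1/k}$ stands in for the bandwidth of a signal $f$. Its minimum over the signals that vanish on a sampling set $S$ is the *cutoff frequency estimate* $\Omega_k(S)$. This number certifies unique recovery below the frequency $\Omega_k(S)$ and controls the error of variational reconstruction. Their selection algorithm computes a minimizing signal at every step.

The proxy of a given signal costs $k$ products with $L$. The cost of the minimization is less clear. It enters the complexity analysis of [1] as an iteration count $T_2(k)$, which is observed to grow with $k$ but is not bounded. This suggests two questions:

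1. How many products does the best possible method need to compute $\Omega_k(S)$?
2. How does this number depend on the order $k$ and on the spectrum of the graph?

We answer both, up to logarithmic factors, in the worst case over graphs with a prescribed rate of eigenvalue growth.

### A. Related work

*1) Sampling and reconstruction.* Variational reconstruction on graphs was studied by Pesenson [2], and its error bound was sharpened in [1]. Later work has proposed cheaper selection criteria [3] and extended spectral proxies to multigraphs [4]. We know of no earlier lower bound on the cost of evaluating $\Omega_k(S)$.

*2) Upper bounds.* Jambulapati, Shiragur and Sidford [5] showed that $\tilde O(\epsilon^{-O(1)})$ products suffice to learn a Laplacian to relative error $\epsilon$; see also [6]. Systems in $L$ and its principal submatrices therefore cost only polylogarithmically many products. This does not settle our problem, because a submatrix of $L^{2k}$ is not a power of a submatrix of $L$.

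For $k=1$ the problem is a graph version of the clamped plate. Reducing that problem to the boundary through harmonic extension is classical [7], and fast solvers exist for finite element meshes [8].

On general graphs, one can apply conjugate gradients to the kernel system on $S$, with Laplacian solves from [5] and the outlier analysis of [9]. On the graphs considered here this takes about $\min_q(q+\lambda_{q+1}^{-k})\lesssim N^{2k/(2k+d)}$ products. It is the best bound we can assemble from earlier results, and our exponent is smaller for every $k$ and $d$. For $k=1$ and $d=2$, it is $1/4$ in place of $1/2$.

*3) Lower bounds.* Braverman, Hazan, Simchowitz and Woodworth [10] proved a lower bound for least eigenvalues by showing that part of a random matrix stays hidden from any algorithm. We use their method. Dereziński, Epperly and Meyer [11] showed that conjugate gradient bounds, including those with outliers, are optimal for general matrices. These results concern unstructured matrices and do not give the cost for Laplacians.

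### B. Contributions of this work

1. We learn a polynomially conditioned Laplacian to relative error $\epsilon$ from $\tilde O(\epsilon^{-2})$ products. The exponent $2$ is optimal.
2. We use this to build a preconditioner for cutoff estimation and variational reconstruction on any polynomially conditioned graph. For $k=1$, the total cost is $\tilde O(N^{1/4})$ products.
3. We construct weighted graphs showing that the resulting exponent is optimal for every fixed $k$ and every eigenvalue growth rate $2/d$.

These results count products with $L$. They are not running time bounds.

Section II sets up the model and states the main theorem. Section III proves the upper bound and Section IV the lower bound. Section V discusses limitations, and the Appendix proves the learning lemma.

## II. Background

### A. Notation

We consider a connected undirected graph on $N$ nodes with weights $w_{uv}\ge0$. Its Laplacian is

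$$L=\sum_{u<v}w_{uv}(e_u-e_v)(e_u-e_v)^\top,$$

with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The sampling set $S$ and its complement $T$ are nonempty. Sets used as subscripts select subvectors and submatrices, and $L_T$ abbreviates $L_{TT}$.

The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_r(F)$ is the $r$th largest singular value of $F$. The notation $\tilde O$ hides a fixed power of $\log N$. Constants may depend on the parameters declared fixed, and $N$ is assumed sufficiently large.

### B. Spectral Proxies and Variational Reconstruction

For an integer $k\ge1$, put $A=(L^{2k})_T$. Following [1], define

$$\omega_k(f)=\Big(\frac{\|L^kf\|}{\|f\|}\Big)^{1/k},\qquad \Omega_k(S)=\min_{f\ne0,\ f_S=0}\omega_k(f)=\lambda_{\min}(A)^{1/2k}.$$

Since $L$ is symmetric, Jensen's inequality gives $\omega_k(f)\ge\omega_1(f)$.

The variational reconstruction $\hat f$ minimizes $\|L^ky\|$ subject to $y_S=f_S$. Its unsampled part is

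$$\hat f_T=-A^{-1}(L^{2k})_{TS}f_S. \tag{1}$$

We study two problems, with fixed $\rho>1$ and $0<\delta\le1/2$.

* **P1 (cutoff estimation).** Given $S$, output a number within a factor $\rho$ of $\Omega_k(S)$.
* **P2 (reconstruction).** Given $S$ and $f_S$, output $y$ with $\|y-\hat f_T\|\le\delta\|\hat f_T\|$.

### C. Cost Model and Main Result

An algorithm accesses the graph only by requesting products $Lx$. It may choose the vectors $x$ adaptively and randomly, and it works in exact arithmetic. The *complexity* of a problem on a class of graphs is the least number of products that suffices for success with probability at least $2/3$ on every instance.

**Definition 1.** The class $\mathcal G_N(d,\Lambda)$ consists of the weighted graphs on $N$ nodes with

$$(r/N)^{2/d}\le\lambda_{r+1}\le\Lambda\qquad(1\le r<N).$$

For example, the unweighted grid $\{1,\dots,m\}^d$ has eigenvalues $\sum_i4\sin^2(\pi j_i/2m)\ge4\|j\|^2/m^2$, where $0\le j_i<m$. Among any $r+1$ indices $j$, one has $\|j\|_\infty\ge r^{1/d}/2$. Hence the grid belongs to $\mathcal G_N(d,4d)$. Adding edges preserves the lower bounds.

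Define

$$\beta=\frac{2k-2}{d}+\min\Big\{\frac12,\frac1d\Big\},\qquad
\gamma=\frac{2\beta}{2\beta+3}=\begin{cases}\dfrac{4k-4+d}{4k-4+4d},&d\le2,\\[2ex] \dfrac{4k-2}{4k-2+3d},&d\ge2.\end{cases} \tag{2}$$

**Theorem 1 (Main result).** *Fix $k\ge1$, $d>0$, $\Lambda\ge2$, $\rho$ and $\delta$. There are constants $c,C>0$ such that the complexity of each of P1 and P2 on $\mathcal G_N(d,\Lambda)$ lies between $cN^\gamma/\sqrt{\log N}$ and $N^\gamma(\log N)^C$.*

**Table I.** The exponent $\gamma$. Orders 2, 8 and 14 are used in the experiments of [1].

| | $k=1$ | $k=2$ | $k=8$ | $k=14$ |
|---|---|---|---|---|
| $d=1$ | 1/4 | 5/8 | 29/32 | 53/56 |
| $d=2$ | 1/4 | 1/2 | 5/6 | 9/10 |
| $d=3$ | 2/11 | 2/5 | 10/13 | 6/7 |

### D. Standard Tools

The next definition accounts for the inexactness of iterative solvers.

**Definition 2.** A matrix $F$ with $\|F\|\le N^{O(1)}$ is *$t$-accessible* if, for every constant $b$, there is a matrix $F'$ with $\|F-F'\|\le N^{-b}$ such that $F'$ and $F'^\top$ can be applied exactly using $\tilde O(t)$ products with $L$.

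Sums and products of a bounded number of $t$-accessible matrices are $t$-accessible. We use three known facts about matrices with $O(N)$ rows and columns.

* **F1 (Chebyshev iteration).** Let $Q$ be symmetric and $1$-accessible. Suppose $B\preceq Q\preceq\kappa B$ for known $B\succ0$ and $\kappa$, with $\|B\|,\|B^{-1}\|,\kappa\le N^{O(1)}$. Then $Q^{-1}$ is $\sqrt\kappa$-accessible. Indeed, take a close symmetric approximation $Q'$, so that $B/2\preceq Q'\preceq2\kappa B$, and run $O(\sqrt\kappa\log N)$ preconditioned Chebyshev steps. These steps define a fixed linear map.
* **F2 (Subspace iteration [12]).** From $O(r\log N)$ products with $F$ and $F^\top$, one obtains with probability at least $0.99$ an explicit matrix within $2\sigma_{r+1}(F)$ of $F$ in spectral norm.
* **F3 (Power method [13]).** For $F\succeq0$ and fixed $\theta>0$, $O(\log N)$ products give with probability at least $0.99$ a unit vector $y$ with $y^\top Fy\ge(1-\theta)\|F\|$.

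## III. Cutoff Estimation With Few Products

Throughout this section we assume that $N^{-a}\le\lambda_2\le\lambda_N\le1$ for a known constant $a$. We write $J=\mathbf 1\mathbf 1^\top/N$ and $K=(L+J)^{-1}$.

### A. Learning the Laplacian

The following lemma is proved in the Appendix.

**Lemma 1.** *Let $a_1,\dots,a_m\in\mathbb R^n$ be known, with $n\le2N$ and $m\le N^2$. Let $Z=\sum_ew_ea_ea_e^\top$ with unknown $w_e\ge0$, and suppose $\|Z\|\le1$. For $N^{-2}\le\epsilon\le1$, one can find $\tilde w_e\ge0$ with*

$$\Big\|Z-\sum_e\tilde w_ea_ea_e^\top\Big\|\le\epsilon$$

*from $\tilde O(\epsilon^{-2})$ products with $Z$, with failure probability at most $N^{-2}$.*

We turn additive error into relative error by successive preconditioning, as in [5].

**Theorem 2.** *For $1/N\le\epsilon\le1/2$, $\tilde O(\epsilon^{-2})$ products suffice to find, with probability at least $1-1/N$, a Laplacian $\tilde L$ with*

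$$(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L. \tag{3}$$

*Proof.* Suppose we know a matrix $B\succeq L+J$, starting with $B=I$. Apply Lemma 1 with accuracy $1/4$ to $B^{-1/2}LB^{-1/2}$ and the vectors $B^{-1/2}(e_u-e_v)$. This gives a Laplacian $L'$ with $\pm(L'-L)\preceq B/4$. Then $B'=L'+J+B/4$ satisfies

$$L+J\preceq B'\preceq L+J+B/2.$$

After $t=\lceil a\log_2N\rceil$ such updates we have $B\preceq2(L+J)+2^{-t}I\preceq3(L+J)$.

One more application, with accuracy $\epsilon/3$, gives $\pm(\tilde L-L)\preceq\epsilon(L+J)$. Both Laplacians annihilate $\mathbf 1$, so (3) follows. ∎

A signal $f$ that vanishes at some node satisfies $\|(I-J)f\|^2\ge\|f\|^2/N$. Therefore $\lambda_{\min}(L_T)\ge\lambda_2/N$. Once $\tilde L$ is known, F1 shows that $K$ and $L_T^{-1}$ are $1$-accessible.

### B. Reduction to the Sampling Set

Let $H$ be the $N\times|S|$ harmonic extension matrix, defined by $(Hx)_S=x$ and $(Hx)_T=-L_T^{-1}L_{TS}x$. The signal $Hx$ minimizes $f^\top Lf$ among the extensions of $x$. By the maximum principle, $H$ is entrywise nonnegative and its rows sum to one.

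Let $E$ extend vectors on $T$ by zero, and put

$$X=K^{k-1}H,\qquad Q=X^\top X,\qquad D=L_T^{-1}E^\top K^{k-1}.$$

All of these matrices are $1$-accessible.

**Proposition 1.** *We have $Q\succeq I$ and*

$$A^{-1}=D\,(I-XQ^{-1}X^\top)\,D^\top. \tag{4}$$

*Proof.* Since $K\succeq I$, we have $\|Xx\|\ge\|Hx\|\ge\|x\|$.

Let $F=L^kE$, so that $A=F^\top F$. The identity $K^{k-1}L^k=L$ gives $DF=I$ and $F^\top X=E^\top LH=0$. Thus $F$ and $X$ have full column rank and orthogonal ranges, whose dimensions add up to $N$. It follows that $FA^{-1}F^\top=I-XQ^{-1}X^\top$. Multiplying by $D$ and $D^\top$ gives (4). ∎

### C. A Learned Preconditioner

It remains to invert $Q$. We do this by learning an approximation of $X$. Suppose we are given an integer $1\le q<N$ and a number $\omega$ with $N^{-a}\le\omega\le\lambda_{q+1}$. Put

$$\epsilon=\frac1{2\sqrt q},\qquad \mu=\min\Big\{\frac Nq,\frac1\omega\Big\},\qquad \eta=\omega^{1-k}\sqrt{\frac\mu q}. \tag{5}$$

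Theorem 2 supplies $\tilde L$ satisfying (3) at a cost of $\tilde O(q)$ products.

We write $F=O_q(x)$ if $F$ is the sum of a matrix of rank $O(q)$ and a matrix of norm $O(x)$, with constants depending only on $k$. Expanding a product shows that $O_q(x)\,O_q(y)=O_q(xy)$.

**Proposition 2.** *We have $H=O_q(\sqrt\mu)$. Given $\tilde L$, a further $\tilde O(q)$ products suffice to find, with probability at least $1-N^{-2}$, a matrix $\tilde H$ with $H-\tilde H=O_q(\epsilon\sqrt\mu)$.*

*Proof.* We treat the two values of $\mu$ separately.

*Case $\mu=1/\omega$.* Splitting off the projection onto the first $q$ eigenvectors of $L$ shows that every matrix $F$ with $N$ rows satisfies

$$F=O_q\big(\omega^{-1/2}\|L^{1/2}F\|\big). \tag{6}$$

Comparing $Hx$ with the extension of $x$ by zero gives $\|L^{1/2}H\|\le1$. This proves the first claim.

Let $\tilde H$ be the harmonic extension matrix of $\tilde L$. Put $u=Hx$, $\tilde u=\tilde Hx$ and $z=u-\tilde u$. Since $z_S=0$, we have $z^\top Lu=z^\top\tilde L\tilde u=0$. Hence

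$$(1-\epsilon)\|L^{1/2}z\|^2\le z^\top\tilde Lz=z^\top(\tilde L-L)u\le\epsilon\|L^{1/2}z\|\,\|L^{1/2}u\|.$$

Thus $\|L^{1/2}(H-\tilde H)\|\le2\epsilon$, and (6) gives the second claim.

*Case $\mu=N/q$.* The rows of $H$ are probability vectors, so $\|H\|_F^2\le N$. Therefore $\sigma_{q+1}(H)\le\sqrt\mu$, which is the first claim.

Take the approximation of $H$ from Definition 2 with $b=4$, and add $N^{-4}$ to every entry. The resulting matrix $H'$ is nonnegative, has row sums at most $2$, and is within $\epsilon$ of $H$. One product with $H'^\top$ gives its column sums. At most $q$ of them exceed $2\mu$. Set those columns to zero, and call the result $H''$.

Now define

$$Z=\sum_{v,s}H''_{vs}\,a_{vs}a_{vs}^\top,\qquad a_{vs}=\tfrac12\big(e_v,\ \mu^{-1/2}e_s\big)\in\mathbb R^{N+|S|}.$$

Its quadratic form at $(x,y)$ is at most $\frac12\sum_{v,s}H''_{vs}(x_v^2+y_s^2/\mu)\le\|x\|^2+\|y\|^2$. Hence $\|Z\|\le1$.

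The diagonal blocks of $Z$ are determined by the row and column sums of $H''$, and its off-diagonal block is $H''/(4\sqrt\mu)$. So $Z$ can be applied exactly with $\tilde O(1)$ products. Lemma 1 gives $\tilde H$ with $\|H''-\tilde H\|\le4\epsilon\sqrt\mu$. Since $H'-H''$ has rank at most $q$, the second claim follows. ∎

The first case uses the energy of harmonic functions, and the second uses their positivity. The switch between them produces the change of formula at $d=2$ in (2).

**Theorem 3.** *With the parameters in (5), a preprocessing stage of $\tilde O(q)$ products makes $A^{-1}$ $(1+\eta)$-accessible with probability at least $0.95$. Consequently, P1 and P2 can be solved with $\tilde O(q+\eta)$ products. For P1, one also obtains a signal $\phi$ with $\phi_S=0$ and $\omega_k(\phi)\le\rho\,\Omega_k(S)$.*

*Proof.* Let $\tilde K=(\tilde L+J)^{-1}$. By (3), $\tilde K=K^{1/2}(I+R)K^{1/2}$ with $\|R\|\le2\epsilon$. Also $K^{1/2}=O_q(\omega^{-1/2})$. Therefore $K$ and $\tilde K$ are $O_q(1/\omega)$, and $K-\tilde K=O_q(\epsilon/\omega)$. Telescoping gives

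$$K^{k-1}-\tilde K^{k-1}=O_q(\epsilon\,\omega^{1-k}).$$

By Proposition 2, the explicit matrix $X_0=\tilde K^{k-1}\tilde H$ satisfies

$$X-X_0=(K^{k-1}-\tilde K^{k-1})H+\tilde K^{k-1}(H-\tilde H)=O_q(\eta).$$

Next we learn the low-rank part of this error. Apply F2 with $r=O(q)$ to $X'-X_0$, where $X'$ approximates $X$ as in Definition 2. If $r\ge|S|$, read all the columns instead. This costs $\tilde O(q)$ products and gives an explicit $\tilde X$ with $\|X-\tilde X\|\le\zeta$, for a known $\zeta$ with $1\le\zeta=O(1+\eta)$.

Let $B=\tilde X^\top\tilde X+\zeta^2I$. The triangle inequality and $Q\succeq I$ give

$$Q\preceq2B,\qquad B\preceq2Q+3\zeta^2I\preceq5\zeta^2Q.$$

By F1, $Q^{-1}$ is $(1+\eta)$-accessible. By (4), so is $A^{-1}$.

Let $Y$ be a symmetric approximation of $A^{-1}$ as in Definition 2, with error at most a small constant $\theta$. Since $A^{-1}\succeq I$, we have $\|Yv-A^{-1}v\|\le\theta\|A^{-1}v\|$ for every $v$. Together with (1), this solves P2.

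For P1, note that $(1-\theta)A^{-1}\preceq Y\preceq(1+\theta)A^{-1}$. Obtain $y$ by applying F3 to $Y$, and let $z=Yy$. Then $z^\top Az\le(1+\theta)y^\top Yy$ and $\|z\|\ge y^\top Yy$. Hence

$$\frac{z^\top Az}{\|z\|^2}\le\frac{1+\theta}{y^\top Yy}\le\frac{1+\theta}{(1-\theta)^2}\,\Omega_k(S)^{2k}.$$

For small enough $\theta$, the signal $\phi=Ez$ has the required property. We output $\omega_k(\phi)$, at a cost of $k$ more products. ∎

*Proof of the upper bound in Theorem 1.* Divide $L$ by $\Lambda$. Take $q=\lceil N^\gamma\rceil$ and $\omega=(q/N)^{2/d}/\Lambda$. Then $\eta=O\big((N/q)^\beta q^{-1/2}\big)=O(q)$, because $\gamma(\beta+3/2)=\beta$. ∎

At order one, no assumption on eigenvalue growth is needed.

**Corollary 1.** *For $k=1$, P1 and P2 can be solved with $\tilde O(N^{1/4})$ products on every graph with $N^{-a}\le\lambda_2\le\lambda_N\le1$.*

*Proof.* Take $\omega=N^{-a}$ and $q=\lceil N^{1/4}\rceil$. Then $\eta\le\sqrt N/q\le q$. ∎

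## IV. A Matching Lower Bound

We first build graphs on which the cutoff estimate reveals the smallest singular value of a doubly stochastic matrix. We then choose that matrix at random.

### A. Graphs That Encode a Stochastic Matrix

Let $P$ be an $n\times n$ doubly stochastic matrix, with $n\ge2$. Choose positive integers $M,h$ with $n(M+h)\le N$, and a number $0<\omega\le1/2$ such that $\nu=\omega M/h\le1/2$. Put

$$g=\sqrt{\omega\nu}=\omega\sqrt{M/h}.$$

The unsampled set $T$ consists of $n$ blocks $T_1,\dots,T_n$ of size $M$. The remaining nodes form $S$, inside which we select disjoint blocks $S_1,\dots,S_n$ of size $h$. The edge weights are:

* $1/M$ between any two nodes of the same block $T_j$;
* $1/|S|$ between any two nodes of $S$;
* $\omega P_{ij}/h$ between each node of $S_i$ and each node of $T_j$.

Edges of the third kind contribute degree $\omega$ at each node of $T$ and degree $\nu$ at each node of $\bigcup_iS_i$. The degrees therefore do not depend on $P$. A product with $L$ can be computed from one product with $P$ and one with $P^\top$.

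Both $P$ and $P^\top$ preserve $\mathbf 1^\perp$. Take a singular value decomposition on this space, with $Px_i=s_iy_i$ and $P^\top y_i=s_ix_i$ for $1\le i<n$. Put $t_i=gs_i$ and $t_*=\min_it_i$.

Let $\bar x_i$ be the signal equal to $x_i(j)/\sqrt M$ on each $T_j$ and zero elsewhere. Let $\bar y_i$ be the signal equal to $y_i(j)/\sqrt h$ on each $S_j$ and zero elsewhere.

**Proposition 3.** *The following hold, with constants depending only on $k$.*

*(a) $\lambda_2\ge\omega/2$, $\lambda_{n+2}\ge1$ and $\lambda_N\le2$.*

*(b) $\min\{t_*,g^k\}\le\Omega_k(S)^k\le C(\omega^k+t_*)$.*

*(c) If the samples are those of $\sum_iz_i\bar y_i$, then*

$$\|\hat f_T\|^2\asymp\sum_iz_i^2\Big(\frac{t_i}{\omega^{2k}+t_i^2}\Big)^2.$$

*Proof.* (a) Write $L=L_0+L_1$, where $L_1$ contains the edges of the third kind. Then $L_0$ is an orthogonal projector whose kernel has dimension $n+1$, and $0\preceq L_1\preceq I$. This gives the last two bounds.

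If $\sum_{v\in S}f_v=0$, then $f^\top L_0f\ge\|f_S\|^2$. The inequality $(x-y)^2\ge x^2/2-y^2$ gives

$$f^\top L_1f\ge\tfrac\omega2\|f_T\|^2-\tfrac12\|f_S\|^2.$$

So $f^\top Lf\ge\frac\omega2\|f\|^2$ on a subspace of codimension one, which proves the first bound.

(b) The plane spanned by $\bar x_i$ and $-\bar y_i$ is invariant under $L$. In this orthonormal basis, $L$ acts as

$$\Sigma_t=\begin{pmatrix}\omega&t\\ t&1+\nu\end{pmatrix},\qquad t=t_i.$$

Its entries are nonnegative, so $(\Sigma_t^j)_{11}\ge\omega^j$ and $(\Sigma_t^j)_{21}\ge t$ for $j\ge1$. Telescoping gives $\|\Sigma_t^j-\Sigma_0^j\|\le j2^{j-1}t$. Since $(\Sigma_t^{2k})_{11}=\|\Sigma_t^ke_1\|^2$, we obtain

$$\omega^{2k}+t^2\le(\Sigma_t^{2k})_{11}\le C(\omega^{2k}+t^2),\qquad t\le(\Sigma_t^{2k})_{21}\le Ct. \tag{7}$$

Signals supported on $T$ with zero sum on every block are eigenvectors of $L$ with eigenvalue $1+\omega\ge g$. The only remaining direction supported on $T$ is the indicator $\mathbf 1_T$. It is orthogonal to all the invariant subspaces just described, and $\omega_k(\mathbf 1_T)\ge\omega_1(\mathbf 1_T)\ge g$.

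Thus $A$ is diagonal in a basis made of these zero-sum signals, the $\bar x_i$, and $\mathbf 1_T$. The claim follows from (7).

(c) By the same decomposition and (1),

$$\hat f_T=\sum_iz_i\,\frac{(\Sigma_{t_i}^{2k})_{21}}{(\Sigma_{t_i}^{2k})_{11}}\,(\bar x_i)_T.$$

The claim again follows from (7). ∎

### B. What Products Reveal About a Gaussian Matrix

Let $\Gamma_m$ be an $m\times m$ matrix of independent standard normal entries. Edelman [14] proved that, for fixed $u\ge0$,

$$\lim_{m\to\infty}\Pr\big[\sqrt m\,\sigma_{\min}(\Gamma_m)\le u\big]=1-e^{-u-u^2/2}. \tag{8}$$

The next lemma is a two-sided form of the argument in [10].

**Lemma 2.** *Suppose an algorithm makes at most $m/2$ products in total with $\Gamma=\Gamma_m$ and $\Gamma^\top$. Let $p=\lceil m/2\rceil$. Conditionally on its random choices and the answers it receives, the probability that $\sigma_{\min}(\Gamma)\le u$ is at least $\Pr[\sigma_{\min}(\Gamma_p)\le u]$.*

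*Proof.* Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $\Gamma$ and by $\Gamma^\top$, respectively. Let $\Pi_{\mathcal V}$ and $\Pi_{\mathcal U}$ project onto their orthogonal *complements*.

Each query reveals linear functionals of $\Gamma$ that are determined by the past. By induction, the component of $\Gamma$ orthogonal to the revealed functionals remains standard Gaussian. So, conditionally, we may write $\Gamma=\Gamma_0+\Pi_{\mathcal U}\Gamma'\Pi_{\mathcal V}$, where $\Gamma_0=\Gamma-\Pi_{\mathcal U}\Gamma\Pi_{\mathcal V}$ is known and $\Gamma'$ is a fresh Gaussian matrix.

Choose a matrix $Y$ with $p$ orthonormal columns orthogonal to both $\mathcal U$ and $\Gamma\mathcal V$. Then $Y^\top\Gamma=Y^\top\Gamma'\Pi_{\mathcal V}$.

Condition further on $(I-YY^\top)\Gamma$, which is independent of $Y^\top\Gamma'$. Its kernel contains $p$ orthonormal vectors, which we take as the columns of $W$. Factor $\Pi_{\mathcal V}W=OR$, where $O$ has $p$ orthonormal columns and $\|R\|\le1$. Then

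$$\sigma_{\min}(\Gamma)\le\sigma_{\min}(\Gamma W)=\sigma_{\min}(Y^\top\Gamma'OR)\le\sigma_{\min}(Y^\top\Gamma'O).$$

The matrix $Y^\top\Gamma'O$ has the law of $\Gamma_p$. ∎

### C. The Lower Bound

**Theorem 4.** *Fix $k,d,\rho,\delta$. There are constants $c,n_0>0$ such that the following holds for large $N$ and every integer $n$ with $n_0\le n\le N^\gamma/\sqrt{\log N}$. There is a sampling set $S$ for which each of P1 and P2 requires at least $cn$ products on $\mathcal G_N(d,2)$. If $d\le2$, one can take $|S|\le5n$.*

*Proof.* *Step 1: parameters.* Put

$$\omega=2(n/N)^{2/d},\qquad \ell=\lfloor N/n\rfloor,\qquad h=\lceil2\omega\ell\rceil,\qquad M=\ell-h.$$

Since $N/n\to\infty$, we have $\omega\le1/2$ and $M\ge\ell/2$ for large $N$. Also $\nu\le1/2$, and

$$(g/\omega)^2=M/h\ge\tfrac18\min\{N/n,1/\omega\}.$$

Therefore

$$g/\omega\to\infty,\qquad \omega^k/g=O\big((n/N)^\beta\big). \tag{9}$$

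By Proposition 3(a), the graph belongs to $\mathcal G_N(d,2)$ for every doubly stochastic $P$. If $d\le2$, then $h\le4$ and $|S|\le n(h+1)\le5n$.

*Step 2: a random instance.* Let $\tau>0$ be a small constant chosen below, and let $m=n-1$. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. With $\Gamma=\Gamma_m$, put

$$P=\frac1n\mathbf 1\mathbf 1^\top+\alpha\,U\Gamma U^\top,\qquad \alpha=\frac{\omega^k\sqrt m}{\tau^2g}.$$

By (9) and the bound on $n$,

$$\alpha n=O\big(n^{\beta+3/2}N^{-\beta}\big)=O\big((\log N)^{-3/4}\big).$$

The entries of $U\Gamma U^\top$ are centered normal variables of variance at most one. With probability $1-o(1)$ they are all at most $3\sqrt{\log N}$ in magnitude, and then $P$ is doubly stochastic.

Writing $\xi=\sqrt m\,\sigma_{\min}(\Gamma)$, we have $t_*=\omega^k\xi/\tau^2$.

For P2, draw an independent standard normal vector $z\in\mathbb R^m$. Use the sample value $(Uz)_j/\sqrt h$ on $S_j$, and zero on the rest of $S$. The coefficients in Proposition 3(c) are then the coordinates of $z$ in the left singular basis of $\Gamma$. Let $z_*$ be the coordinate belonging to $\sigma_{\min}(\Gamma)$. It is standard normal and independent of $\Gamma$.

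*Step 3: two events that a solution distinguishes.* Let $\Psi=(\omega/\Omega_k(S))^k$ for P1, and $\Psi=\omega^k\|\hat f_T\|$ for P2. A correct output determines $\Psi$ within the factor $\max\{\rho^k,2\}$. Consider the events

$$\mathcal T=\big\{\xi\ge\tfrac1{20},\ \|\Gamma^{-1}z\|\le20\sqrt m\big\},\qquad \mathcal R=\big\{\tau^2\le\xi\le\tau,\ |z_*|\ge\tfrac1{20}\big\}.$$

Suppose that $P$ is doubly stochastic and $N$ is large.

* On $\mathcal T$ we have $\Psi\le C_1\tau^2$. For P1 this follows from Proposition 3(b) and $g/\omega\to\infty$. For P2, Proposition 3(c) gives $\Psi\le C\tau^2\|\Gamma^{-1}z\|/\sqrt m$.
* On $\mathcal R$ we have $\omega^k\le t_*\le\omega^k/\tau$. Proposition 3(b), or the single term of Proposition 3(c) belonging to $t_*$, gives $\Psi\ge c_1\tau$.

The constants $c_1,C_1$ depend only on $k$. For small enough $\tau$, a correct estimate of $\Psi$ is therefore below $\tau^{3/2}$ on $\mathcal T$ and above $\tau^{3/2}$ on $\mathcal R$.

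*Step 4: the contradiction.* Suppose an algorithm solves the problem with $q$ products. Repeat it $r=O(\log(1/\tau))$ times and take the median estimate of $\Psi$, so that its error probability on each valid instance is at most $\tau/40$. If $P$ has a negative entry, answer the queries by the same formulas, stop each run after $q$ products, and count the outcome as a failure. The total failure probability is at most $\tau/20$ for large $N$.

This procedure makes at most $2rq$ products with $\Gamma$ and $\Gamma^\top$. Assume that $2rq\le m/2$. Let $\mathcal D$ be the event that its estimate is below $\tau^{3/2}$.

By rotational invariance, $\|\Gamma^{-1}z\|$ has the law of $\|z\|/|\chi|$, with $\chi$ an independent standard normal variable. Here $|\chi|$ is the distance from one row of $\Gamma$ to the span of the others. With (8), this gives $\Pr[\mathcal T]\ge0.8$ for large $m$. Hence $\Pr[\mathcal D]\ge1/2$.

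The event $\mathcal D$ is determined by $z$, the random choices and the answers. Lemma 2 and (8) give, for small $\tau$ and large $m$,

$$\Pr[\mathcal D,\ \xi\le\tau]\ge\tfrac12\Pr\big[\sqrt p\,\sigma_{\min}(\Gamma_p)\le\tau/\sqrt2\big]\ge\tau/4.$$

From (8) we also have $\Pr[\xi<\tau^2]\le2\tau^2$ and $\Pr[\xi\le\tau,\ |z_*|<\frac1{20}]\le\tau/10$. For $\tau\le1/40$, it follows that

$$\Pr[\mathcal D\cap\mathcal R]\ge\frac\tau4-2\tau^2-\frac\tau{10}\ge\frac\tau{10}.$$

But the procedure fails on $\mathcal D\cap\mathcal R$, and its failure probability is at most $\tau/20$. This contradiction shows that $q>m/(4r)$. ∎

Taking $n=\lfloor N^\gamma/\sqrt{\log N}\rfloor$ completes the proof of Theorem 1.

The lower bound also shows that Theorem 2 has the best possible exponent. Suppose that $\tilde O(\epsilon^{-s})$ products sufficed there, for some $1\le s<2$. For $d>2$, only the first case of Proposition 2 is used, so we could take $\epsilon=\frac12q^{-1/s}$ in Section III. The cost would become $\tilde O\big(q+q^{-1/s}(N/q)^\beta\big)$. Optimizing $q$ gives the exponent $\beta/(\beta+1+1/s)<\gamma$, contradicting Theorem 4.

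## V. Conclusion

We determined, up to logarithmic factors, the worst-case number of Laplacian products needed for cutoff estimation and variational reconstruction on $\mathcal G_N(d,\Lambda)$. The exponent increases strictly with the order $k$ and tends to one. In this model, the growth of cost with $k$ is therefore a property of the problem, which no choice of eigensolver removes. For $d\le2$, a single evaluation can require a number of products proportional to the size of the sampling set.

The results have three limitations. First, our algorithm solves convex programs and stores dense matrices, and we do not know whether its product count can be achieved with nearly linear memory. Second, the hard graphs are weighted and have many neighbors per node. Some density is unavoidable in this model, since $2\Delta+2$ generic products determine a graph with at most $\Delta$ neighbors per node. Third, the lower bound concerns one given sampling set, and successive steps of a greedy selection may share work.

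## Appendix: Proof of Lemma 1

We use the Frank–Wolfe method [15], restarted on shrinking balls in the spirit of [16]. Gradients are evaluated by random projection, as in [5].

Let $p=O(\log N)$ be an even integer with $p\ge\max\{2,\log_2n\}$. Let $\|\cdot\|_p$ be the Schatten norm, so that $\|F\|\le\|F\|_p\le2\|F\|$. The inequality of Ball, Carlen and Lieb [17] states that

$$\|F+V\|_p^2+\|F-V\|_p^2\le2\|F\|_p^2+2(p-1)\|V\|_p^2.$$

It implies that $s\mapsto\|F+sV\|_p^2-(p-1)s^2\|V\|_p^2$ is concave. For symmetric $F\ne0$ and $V$, the tangent at $s=0$ gives

$$\|F+V\|_p^2\le r^2+2r\operatorname{tr}(GV)+p\|V\|_p^2,\qquad r=\|F\|_p,\quad G=(F/r)^{p-1}. \tag{10}$$

Let $\mathcal K$ be the compact convex set of nonnegative combinations of the matrices $a_ea_e^\top$ with spectral norm at most one. Suppose we know $Z_0\in\mathcal K$ with $\|Z_0-Z\|_p\le R$, where $R\ge\epsilon$. Initially, $Z_0=0$ and $R=2$. We show how to halve $R$.

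The set $\mathcal K_0=\{Y\in\mathcal K:\|Y-Z_0\|_p\le R\}$ is known, contains $Z$, and has diameter at most $2R$. Put $\theta=\epsilon/16$ and $\tau=1/(64p)$. Starting from $Y=Z_0$, repeat the following steps $192p$ times, with $F=Y-Z$.

1. Draw an $n\times t$ matrix $\Phi$ with independent $\mathcal N(0,1/t)$ entries, where $t=O(\theta^{-2}\log N)$.
2. Compute $F^{p/2}\Phi$ and $F^{p/2-1}\Phi$, using $tp/2$ products with $Z$.
3. Find $Y^*\in\mathcal K_0$ minimizing $\ell(W)=\operatorname{tr}(\Phi^\top F^{p/2}WF^{p/2-1}\Phi)$.
4. Replace $Y$ by $Y+\tau(Y^*-Y)$.

For fixed vectors $u,v$ and any constant $b$, the Johnson–Lindenstrauss lemma [18] and polarization give

$$|u^\top\Phi\Phi^\top v-u^\top v|\le\theta\|u\|\|v\|$$

with probability at least $1-N^{-b}$, if the constant in $t$ is large enough. We may therefore assume this in every step for all the pairs $u=F^{p/2}a_e$, $v=F^{p/2-1}a_e$, with total failure probability at most $N^{-2}$.

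Let $W\in\mathcal K$. Summing with its nonnegative coefficients and applying the Cauchy–Schwarz inequality gives

$$|\ell(W)-\operatorname{tr}(F^{p-1}W)|\le\theta\sqrt{\operatorname{tr}(WF^p)\operatorname{tr}(WF^{p-2})}\le2\theta r^{p-1}.$$

The last step uses $0\preceq W\preceq I$ and $\operatorname{tr}F^{p-2}\le n^{2/p}r^{p-2}$. The estimate holds for all $W\in\mathcal K$ at once, so it applies to $Y^*$.

Since $\ell(Y^*)\le\ell(Z)$ and $\operatorname{tr}(GF)=r$, we obtain

$$\operatorname{tr}\big(G(Y^*-Y)\big)\le-r+4\theta.$$

By (10) and $8r\theta\le r^2+16\theta^2$, the new error $r_+$ satisfies

$$r_+^2\le r^2+2\tau r(4\theta-r)+4p\tau^2R^2\le(1-\tau)r^2+16\tau\theta^2+4p\tau^2R^2.$$

This bound also holds trivially when $F=0$. After $192p=3/\tau$ steps,

$$\|Y-Z\|_p^2\le e^{-3}R^2+16\theta^2+4p\tau R^2\le\big(e^{-3}+\tfrac18\big)R^2<\tfrac14R^2.$$

Thus $O(\log(2/\epsilon))$ stages reduce the error to at most $\epsilon$. Each stage uses $O(\epsilon^{-2}\log^3N)$ products. ∎
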